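# Exact minimax constants for multicategory classification with small Bayes accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider classification into $m$ categories, where the observation is uniform on $[0,1]^d$ and the derivatives of order $\lambda$ of the conditional probabilities have a concave modulus of continuity $\omega$. Chen and You found the order of the minimax excess error for fixed $m$. We find its exact asymptotic value over the distributions whose Bayes accuracy is at most $p$, when $p\to0$, $\liminf mp>1$, and the sample is large enough for the rate to be $o(p)$. The result holds for every $\lambda$ if $\omega$ varies regularly with index $\beta\in(0,1]$, and for every $\omega$ if $\lambda=0$. It is attained by a plug-in rule evaluated at a randomly shifted point.

In the regularly varying case the constant solves a one-sided extremal problem. It equals the Korostelev–Donoho constant for $\lambda=0$, and is $2^{d/(2\lambda+2\beta+d)}$ times that constant for $\lambda\ge2$. For $\lambda=0$, slowly varying $\omega$ and fixed $m$, we also show that the exact constant over the whole class of Chen and You is $1-1/m$.

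**Keywords:** exact minimax constant, multicategory classification, modulus of continuity, optimal recovery.

**MR Subject Classification:** 62C20, 62H30, 62G20, 41A44

## 1 Introduction

A classifier assigns one of $m\ge2$ labels to an observation. Let $\Omega=[0,1]^d$, and let $(X,Y)$ take values in $\Omega\times\{0,\dots,m-1\}$, with $X$ uniform. Put
$$\eta_i(x)=P\{Y=i\mid X=x\},\qquad M(x)=\max_i\eta_i(x).$$
The error $L(g)=P\{g(X)\ne Y\}$ of a classifier $g$ and its minimum $L^*$ satisfy
$$1-L^*=\int_\Omega M,\qquad L(g)-L^*=\int_\Omega\big(M(x)-\eta_{g(x)}(x)\big)\,dx. \tag{1.1}$$
We call $1-L^*$ the *Bayes accuracy*. A *rule* $g_n$ is a classifier computed from $n$ independent copies $(X_\nu,Y_\nu)$ of $(X,Y)$.

We use the smoothness classes of Chen and You [1]. Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. For an integer $\lambda\ge0$, let $\mathcal F^{(\lambda,\omega)}$ consist of the $f\in C^\lambda(\mathbb R^d)$ with
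$$|D^\alpha f(x)-D^\alpha f(y)|\le\omega(|x-y|),\qquad |\alpha|=\lambda,$$
where $|x-y|$ is the Euclidean distance.

**Definition 1.1** For $1/m\le p\le1$, let $\mathcal D(m,p)$ be the set of distributions as above for which $1-L^*\le p$ and every $\eta_i$ is the restriction of a member of $\mathcal F^{(\lambda,\omega)}$. The minimax excess error is
$$R(n,m,p)=\inf_{g_n}\ \sup_{\mathcal D(m,p)}\big(EL(g_n)-L^*\big).$$

For two categories, minimax rates were obtained by Yang [2] and, under a margin condition, by Audibert and Tsybakov [3]. Chen and You [1] showed that, for fixed $m$, the optimal rate for $R(n,m,1)$ is $q_n^\lambda\omega(q_n)$, where $q_n^{2\lambda+d}\omega^2(q_n)=1/n$. Their upper bound adds up $m$ regression errors. Their lower bound perturbs the point $\eta_i\equiv1/m$, and its constant decreases with $m$. Thus the gap between the two bounds widens as $m$ grows, and the distributions behind the lower bound have small Bayes accuracy.

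Minimax bounds at a given value of $L^*$ are known for hypothesis classes of finite combinatorial dimension [4], [5]. Growing numbers of categories have been studied in Gaussian models [6], [7]. The work closest to ours concerns exact constants for estimating a Hölder function in the uniform norm. These were found by Korostelev [8] and related to optimal recovery by Donoho [9]; see also [10], [11]. We know of no earlier exact constant for the classes of [1].

Our aim is to close the gap in the regime
$$p=p_n\to0,\qquad m=m_n,\qquad \liminf_{n\to\infty} mp>1. \tag{1.2}$$
No upper bound on $m$ is imposed. Define $\ell,\rho,q,\epsilon$ by
$$\ell=\log\frac1p,\qquad \rho^2=\frac{2p\ell}{n},\qquad q^{2\lambda+d}\omega^2(q)=\rho^2,\qquad \epsilon=q^\lambda\omega(q)=\rho q^{-d/2}.$$
Suppose that $\epsilon=o(p)$ and that, for some $\beta\in(0,1]$,
$$\lim_{h\downarrow0}\omega(ht)/\omega(h)=t^\beta,\qquad t>0. \tag{1.3}$$
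Write $s=\lambda+\beta$. We prove in Theorem 3.7 that
$$R(n,m,p)\sim V\epsilon,$$
where $V$ is the value of the extremal problem in Definition 2.1. For example, if $d=1$, $\lambda=0$ and $\omega(t)=t$, then (1.2) and $np^2/\ell\to\infty$ give
$$R(n,m,p)\sim\Big(\frac{3p\log(1/p)}{n}\Big)^{1/3}.$$

Let $A$ be the optimal recovery constant that governs estimation in the uniform norm. Then $V=A$ for $s\le1$, and $V=2^{d/(2s+d)}A$ for $s>2$. If $d=1$ and $1<s\le2$, then $A\le V\le1.01A$. In dimension one, therefore, the ratio $V/A$ jumps at $s=2$.

The optimal rule explains this change. The usual analysis of a plug-in rule pays the smoothing bias twice, once for the best category and once for the selected one. Our rule computes the plug-in decision at $z$ and uses it at $z+U$, with $U$ random. This replaces the probability of the selected category by a local average, and after integration over $\Omega$ the shift has negligible cost. If the kernel is nonnegative, it can serve as the density of $U$, and the second bias disappears. For $s>2$ the law of $U$ must reproduce quadratic polynomials, which forces $U=0$.

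From [8], [9] we take the ideas of hiding a bump among many candidates and of obtaining a kernel by duality. The additional ingredients are the shift, the one-sided problem dual to it, and a prior that is hard at all points of $\Omega$ at once.

Section 2 treats the extremal problem, and Section 3 proves the upper and lower bounds. Section 4 removes (1.3) when $\lambda=0$, and finds the exact constant for fixed $m$ and $p=1$ when, in addition, $\omega$ varies slowly. Our rules use $p$, $\lambda$ and $\omega$. We do not determine the constant for fixed $m$ under (1.3).

## 2 A one-sided extremal problem

In this section we study the constant $V$. Write $[f]$ for the largest $\beta$-Hölder seminorm on $\mathbb R^d$ of the derivatives $D^\alpha f$, $|\alpha|=\lambda$. Let $\mathbb B_T$ be the closed ball of radius $T$ about $0$, and let $v_d$ be the volume of $\mathbb B_1$.

**Definition 2.1** A pair $(f,b)$ of functions on $\mathbb R^d$ is *admissible* if
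$$[f]\le1,\qquad [b]\le1,\qquad b\le0,\qquad \|f-b\|_2\le1.$$
Let $V$ be the supremum of $f(0)$ over admissible pairs. Let also
$$A=\sup\{\phi(0):[\phi]\le1,\ \|\phi\|_2\le1\},\qquad A_2=\sup\{\psi(0):[\psi]\le2,\ \|\psi\|_2\le1\}.$$

The substitution $\psi(x)=c^{d/2}\phi(cx)$ gives $A_2=2^{d/(2s+d)}A$. Taking $b=0$, and noting that $f(0)\le(f-b)(0)$ for admissible pairs, we get
$$0<A\le V\le A_2.$$

We need two elementary facts. First, Taylor's formula and the equivalence of norms on polynomials show that on every unit ball $\mathbb B$,
$$\max_{|\alpha|\le\lambda}\sup_{\mathbb B}|D^\alpha f|\le C\big([f]+\|f\|_{L_2(\mathbb B)}\big). \tag{2.1}$$
In particular $A_2<\infty$.

Second, fix a smooth, even, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B_1$. Put $\chi_S=\chi(\cdot/S)$. If $f$ is bounded and $[f]<\infty$, then
$$\limsup_{S\to\infty}\,[\chi_Sf]\le[f]. \tag{2.2}$$
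Indeed, the derivatives of $f$ up to order $\lambda$ are bounded by (2.1). In Leibniz's formula the term $\chi_SD^\alpha f$ has Hölder seminorm at most $[f]+O(S^{-\beta})$. The other terms have supremum norm and Lipschitz constant $O(1/S)$.

**Lemma 2.1** For every $\gamma>0$ there is an admissible pair of smooth, compactly supported functions with
$$[f]<1,\qquad [b]<1,\qquad \|f-b\|_2<1,\qquad f(0)>V-\gamma.$$
Moreover, $V=A_2$ if $\lambda\ge2$.

**Proof.** We construct compactly supported pairs with $b\le0$, $\|f-b\|_2\le1$ and $[f],[b]\le1+O(\gamma)$. They will satisfy $f(0)>V-\gamma$, and $f(0)>A_2-\gamma$ if $\lambda\ge2$. Both assertions then follow by convolving with a narrow nonnegative mollifier and dividing by a constant $1+O(\gamma)$.

Suppose $\lambda\ge2$. By taking even parts and using (2.1) and (2.2), we find an even, compactly supported $\psi$ with
$$[\psi]\le2+\gamma,\qquad \|\psi\|_2\le1,\qquad \psi(0)>A_2-\gamma.$$
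Since $\nabla\psi(0)=0$ and the second derivatives are bounded, $P(x)=\psi(0)-C|x|^2$ lies below $\psi$ for some $C$. If $\chi_S=1$ on the support of $\psi$, then also $\chi_SP\le\psi$ everywhere. By scaling, $[\chi_SP]=O(S^{2-s})\to0$. For large $S$ we may therefore take
$$f=\tfrac12(\chi_SP+\psi),\qquad b=\tfrac12(\chi_SP-\psi).$$

Suppose $\lambda\le1$. Start from an admissible pair with $f(0)>\max(V-\gamma,0)$. It suffices to make both functions bounded, since we can then multiply by $\chi_S$ and use (2.2). For $\lambda=0$, replace them by $\max(f,-1)$ and $\max(b,-1)$.

For $\lambda=1$, (2.1) shows that $f-b$ is bounded. Hence $f,b\le H-1$ for some $H>1$. Define $\theta\in C^1(\mathbb R)$ by
$$\theta(t)=t\quad(t\ge0),\qquad \theta'(t)=\Big(1-\gamma\log\frac{H-t}{H}\Big)_+\quad(t\le0).$$
This function is nondecreasing, $1$-Lipschitz and bounded below. Thus $\theta\circ f$ and $\theta\circ b$ are bounded, and the sign constraint, the $L_2$ constraint and the value $f(0)$ are preserved.

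To bound the seminorms, let $u$ be $f$ or $b$, and put $w=(H-u)^{1/s}$. For $r>0$,
$$0<H-u(x\pm re_j)\le w(x)^s\mp r\,\partial_ju(x)+r^s.$$
Taking $r=w(x)$ gives $|\partial_ju|\le2w^\beta$, an inequality of Glaeser's type [12]. Consequently $|\partial_jw|\le2$. If $w(y)\le w(x)$, then
$$\begin{aligned}
|\partial_j(\theta\circ u)(x)-\partial_j(\theta\circ u)(y)|
&\le|x-y|^\beta+|\theta'(u(x))-\theta'(u(y))|\,|\partial_ju(y)|\\
&\le|x-y|^\beta+2\gamma s\,w(y)^\beta\log\Big(1+\frac{2\sqrt d\,|x-y|}{w(y)}\Big).
\end{aligned}$$
Since $\log(1+t)\le t^\beta/\beta$, we get $[\theta\circ u]\le1+O(\gamma)$. ■

**Theorem 2.2** The constant $V$ has the following properties.

i) If $\lambda=0$, then
$$V=A=\Big(\frac{(\beta+d)(2\beta+d)}{2\beta^2v_d}\Big)^{\beta/(2\beta+d)}.$$

ii) If $\lambda=d=1$, then $A\le V\le1.01A<A_2$.

iii) If $\lambda\ge2$, then $V=2^{d/(2s+d)}A$.

**Proof.** Part iii) is in Lemma 2.1.

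If $\lambda=0$, an admissible pair satisfies $f-b\ge f\ge f(0)-|x|^\beta$. Hence $\|(f(0)-|x|^\beta)_+\|_2\le1$. Conversely, $[(a-|x|^\beta)_+]\le1$ for every $a>0$. Part i) follows from
$$\int(a-|x|^\beta)_+^2\,dx=\frac{2\beta^2v_d}{(\beta+d)(2\beta+d)}\,a^{2+d/\beta}.$$

For ii), put $c=2^{\beta-1}/s$ and $\phi_a=(a-c|x|^s)_+$. We may replace an admissible pair by its even parts. Then $|f'(x)|\le\frac12|2x|^\beta$, so $f-b\ge f(0)-c|x|^s$. Therefore $\|\phi_V\|_2\le1$.

With $r=(a/(2c))^{1/s}$, define
$$\tilde\phi_a(x)=\begin{cases}a-c|x|^s,&|x|\le r,\\ c(2r-|x|)_+^s,&|x|>r.\end{cases}$$
On each half-line, $\tilde\phi_a'$ has Hölder seminorm at most $2^{\beta-1}$. Also $2^{\beta-1}(x^\beta+y^\beta)\le(x+y)^\beta$ for $x,y\ge0$. Hence $[\tilde\phi_a]\le1$. Direct integration gives
$$\frac{\|\tilde\phi_a\|_2^2}{\|\phi_a\|_2^2}=2^{-1/s}\Big(1+\frac3{4s}+\frac1{4s^2}\Big)\le1.02.$$
To check the inequality, put $v=1/s-1/2\in[0,1/2]$. The bracket equals $1.4375+v+v^2/4$, whereas $1.02\cdot2^{1/s}\ge1.442+0.999v+0.3v^2$.

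Both squared norms are proportional to $a^{2+1/s}$. Thus $V\le1.02^{s/(2s+1)}A<1.01A$. Finally, $A_2\ge2^{1/5}A>1.14A$. ■

The next lemma provides the kernel and the law of the shift.

**Lemma 2.3** For every $\gamma>0$ there are a bounded function $K$ and a symmetric probability measure $\pi$, both compactly supported, and a number $B\ge0$, such that $B+\|K\|_2\le V+\gamma$ and
$$f(0)-\int Kf+\int Kb-\int b\,d\pi\le B\qquad\text{whenever }[f],[b]\le1. \tag{2.3}$$
If $\lambda\ge2$, then $\pi$ is the point mass at $0$.

**Proof.** For $T\ge1$, let
$$V_T=\sup\Big\{f(0)-\max_{\mathbb B_T}b:\ [f],[b]\le1,\ \|f-b\|_{L_2(\mathbb B_T)}\le1\Big\}.$$
This is nonnegative, finite by (2.1), and nonincreasing in $T$. We first show that $\lim V_T\le V$.

Choose $(f_T,b_T)$ within $1/T$ of the supremum, and add a common constant so that $\max_{\mathbb B_T}b_T=0$. By (2.1) and the Arzelà–Ascoli theorem, $\psi_T=f_T-b_T$ converges locally uniformly along a sequence $T\to\infty$. The limit satisfies $[\psi]\le2$ and $\|\psi\|_2\le1$. Thus $\lim V_T\le\psi(0)\le A_2$, which settles the case $\lambda\ge2$.

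Let $\lambda\le1$. The numbers $b_T(0)=f_T(0)-\psi_T(0)\le0$ are bounded, since $f_T(0)\ge-1$. If $\lambda=1$, the inequalities $b_T(\pm e_j)\le0$ also bound $\nabla b_T(0)$. A further subsequence of the pairs therefore converges to an admissible pair, and again $\lim V_T\le V$.

Fix $T$ with $V_T<V+\gamma/2$. In $\mathbb R\times L_2(\mathbb B_T)\times C(\mathbb B_T)$, consider
$$\mathcal S=\{(f(0),f-b,b):[f],[b]\le1\},\qquad \mathcal O=\{(y,u,w):y-\max w>V_T,\ \|u\|_2<1\}.$$
These sets are convex and disjoint, and $\mathcal O$ is open. By the Hahn–Banach theorem, there is a functional
$$\Lambda(y,u,w)=ay-\int Ku-\int w\,d\pi$$
and a number $B$ such that $\Lambda\le B$ on $\mathcal S$ and $\Lambda>B$ on $\mathcal O$. Here $K\in L_2(\mathbb B_T)$ and $\pi$ is a signed measure on $\mathbb B_T$. Since $0\in\mathcal S$, we have $B\ge0$.

The set $\mathcal O$ is stable under adding $(c,0,c)$ for $c\in\mathbb R$, and under adding $(0,0,-w)$ for $w\ge0$. Hence $\pi$ is nonnegative with total mass $a$. If $a=0$, then $\Lambda(V_T+1,0,0)=0\le B$, a contradiction. So we may take $a=1$, which gives (2.3). Taking $w=0$, letting $y\downarrow V_T$ and optimizing over $u$ gives $B+\|K\|_2\le V_T$. Averaging $K$ and $\pi$ with their reflections makes $\pi$ symmetric and preserves both inequalities.

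To make $K$ bounded, let $K'$ be the component of $KI_{\{|K|>k\}}$ orthogonal in $L_2(\mathbb B_T)$ to the polynomials of degree at most $\lambda$. Then $K-K'$ is bounded, and $\|K'\|_2\to0$ as $k\to\infty$. Taylor's formula gives $|\int K'f|\le C_T\|K'\|_2$ for $[f]\le1$. For large $k$ we may replace $K$ by $K-K'$ and $B$ by $B+2C_T\|K'\|_2$.

Finally, if $\lambda\ge2$, take $f=b=-t|x|^2$ in (2.3) and let $t\to\infty$. This gives $\int|x|^2d\pi=0$. ■

## 3 Multicategory classification with small Bayes accuracy

In this section we assume (1.2) and determine $R(n,m,p)$ asymptotically. Constants and $o(\cdot)$ terms are uniform over $\mathcal D(m,p)$. Condition (1.3) is used only where it is stated.

We begin with the upper bound. For a bounded measurable weight $W$ on $\Omega$, define the plug-in decision
$$\hat\imath(W)=\arg\max_i\sum_{\nu=1}^nW(X_\nu)I_{\{Y_\nu=i\}},$$
with ties broken by the smallest index. The following estimate does not involve $m$.

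**Lemma 3.1** Let $t>0$ and $\sigma=\frac{t^2}{2n}\exp(t\|W\|_\infty/n)$. For every category $j$,
$$\int W\eta_j-E\int W\eta_{\hat\imath(W)}\le\frac1t\Big(2+\log^+(\sigma\|W\|_2^2)+\sigma\int W^2M\Big).$$

**Proof.** Put
$$\xi_i=\frac1n\sum_\nu W(X_\nu)I_{\{Y_\nu=i\}}-\int W\eta_i,\qquad \zeta=\max_i(\xi_i)_+.$$
The left side is at most $E(\xi_{\hat\imath(W)}-\xi_j)\le E\zeta$.

Let $\Psi(y)=e^y-1-y$, so that $0\le\Psi(y)\le y^2e^{|y|}/2$. By independence,
$$Ee^{t\xi_i}\le\exp\Big(n\int\Psi(tW/n)\eta_i\Big)\le e^{a_i},\qquad a_i=\sigma\int W^2\eta_i.$$
We have $a_i\le a:=\sigma\int W^2M$ and $\sum_i a_i=\sigma\|W\|_2^2$. Jensen's inequality now gives
$$\Psi(tE\zeta)\le\sum_iE\Psi(t\xi_i)\le\sum_i(e^{a_i}-1)\le\sigma\|W\|_2^2e^a.$$
Since $\Psi(y)\ge e^y/2$ for $y\ge2$, every $y\ge0$ satisfies $y\le2+\log^+\Psi(y)$. The lemma follows. ■

Near the boundary of $\Omega$ we shall use a cruder rule. Let $h=h_n$ and $\delta=\delta_n$ be positive sequences with
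$$h\to0,\qquad h^\lambda\omega(h)+\rho h^{-d/2}=O(\delta),\qquad \delta=o(p). \tag{3.1}$$

**Lemma 3.2** Under (3.1) there is a rule $g_n^0$ such that, for all large $n$ and every measurable $G\subset\Omega$,
$$E\int_G\big(M(x)-\eta_{g_n^0(x)}(x)\big)dx\le C|G|^{1/2}\delta.$$

**Proof.** Partition $\Omega$ into cubes of side $1/\lceil1/h\rceil$. For $x$ in a cube $Q$, let $W_x$ be the reproducing kernel at $x$ for the polynomials of degree at most $\lambda$ in $L_2(Q)$, extended by zero. By scaling and Taylor's formula,
$$|W_x|\le Ch^{-d}I_Q,\qquad \Big|\int W_x\eta_i-\eta_i(x)\Big|\le C\delta.$$

Set $g_n^0(x)=\hat\imath(W_x)$. We may assume $|G|>0$. Apply Lemma 3.1 with $j$ a Bayes category at $x$ and $t=|G|^{1/2}\ell h^{d/2}/\rho$. Then
$$t\|W_x\|_\infty/n\le C\rho h^{-d/2}/p\to0,\qquad \sigma\le C|G|\ell h^d/p.$$
Hence $2+\log^+(\sigma\|W_x\|_2^2)\le C\ell$. Also $\int_\Omega(\int W_x^2M)\,dx\le Ch^{-d}p$, since $\int M\le p$. Integrating over $G$ gives the bound $C|G|\delta+C|G|\ell/t\le C|G|^{1/2}\delta$. ■

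**Theorem 3.3** Assume (3.1), and fix $T\ge1$. Let $K_n$ be a nonzero bounded function and $\pi_n$ a symmetric probability measure, both supported in $\mathbb B_{Th}$. If $\lambda\ge2$, let $\pi_n$ be the point mass at $0$. Suppose that
$$f(0)-\int K_nf+\int K_nb-\int b\,d\pi_n\le B_n\qquad\text{for all }f,b\in\mathcal F^{(\lambda,\omega)}, \tag{3.2}$$
and that $\tau:=\rho\|K_n\|_\infty/(p\|K_n\|_2)\to0$. Then
$$R(n,m,p)\le B_n+(1+o(1))\rho\|K_n\|_2+o(\delta).$$

**Proof.** Let $U$ have law $\pi_n$ and be independent of the sample. No external randomness is needed: one may generate $U$ from the uniform point $X_n$ and use only the first $n-1$ observations below. This multiplies $\rho$ by $1+o(1)$.

Put $\Omega_0=[Th,1-Th]^d$. For $z\in\Omega_0$, let $W_z=K_n(\cdot-z)$ and $\hat\imath_z=\hat\imath(W_z)$. Define
$$g_n(x)=\begin{cases}\hat\imath_{x-U},&x-U\in\Omega_0,\\ g_n^0(x),&\text{otherwise.}\end{cases}$$
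The second case occurs only within distance $2Th$ of the boundary. By Lemma 3.2 it contributes $o(\delta)$. Substituting $x=z+U$ in (1.1), we obtain
$$EL(g_n)-L^*\le I_1+I_2+o(\delta),$$
where
$$I_1=E\int_{\Omega_0}\big(M(z)-\eta_{\hat\imath_z}(z+U)\big)dz,\qquad I_2=E\int_{\Omega_0}\big(M(z+U)-M(z)\big)dz.$$

Let $j$ be a Bayes category at $z$. Given the sample, apply (3.2) to $f=\eta_j(z+\cdot)$ and $b=\eta_{\hat\imath_z}(z+\cdot)$. This yields
$$M(z)-\int\eta_{\hat\imath_z}(z+u)\,d\pi_n(u)\le B_n+\int W_z\eta_j-\int W_z\eta_{\hat\imath_z}.$$
Use Lemma 3.1 with $t=2\ell/(\rho\|K_n\|_2)$. Then
$$t\|K_n\|_\infty/n=\tau,\qquad \sigma\|K_n\|_2^2=e^\tau\ell/p,\qquad \int_{\Omega_0}\Big(\int W_z^2M\Big)dz\le p\|K_n\|_2^2.$$
Since $B_n\ge0$, it follows that
$$I_1\le B_n+\frac{2+\ell+\log\ell+\tau+e^\tau\ell}{t}=B_n+(1+o(1))\rho\|K_n\|_2.$$

It remains to show that $I_2=o(\delta)$. For $\lambda\ge2$ it vanishes. In general, the symmetry of $U$ gives
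$$2I_2=E\Big(\int_{\Omega_0}-\int_{\Omega_0-U}\Big)\big(M(z+U)-M(z)\big)dz.$$
The two domains differ by a set of measure $O(h)$. Hence
$$|I_2|\le Ch\sup\{|M(x)-M(y)|:x,y\in\Omega,\ |x-y|\le Th\}.$$
For $\lambda=0$ this is $O(h\omega(h))=o(\delta)$.

For $\lambda=1$, let $x$ belong to a cube of side $r$ contained in $\Omega$. Since $\int\eta_i\le p$, the linear Taylor polynomial of $\eta_i$ at $x$ has mean absolute value at most $pr^{-d}+Cr\omega(r)$ on this cube. Therefore
$$|\nabla\eta_i(x)|\le C\big(pr^{-d-1}+\omega(r)\big).$$
With $r=p^{1/(d+2)}$, this tends to zero uniformly in $i$ and $x$. Thus $I_2=o(h^2)$. By concavity, $h^2\le h\omega(h)/\omega(1)=O(\delta)$. ■

**Theorem 3.4** If (1.3) holds and $\epsilon=o(p)$, then $\limsup R(n,m,p)/\epsilon\le V$.

**Proof.** Take $K,\pi,B$ from Lemma 2.3. We have $q\to0$, so the monotone functions $\omega_q(t)=\omega(qt)/\omega(q)$ converge to $t^\beta$ locally uniformly on $[0,\infty)$.

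We claim that (2.3) holds for all $f,b\in\mathcal F^{(\lambda,\omega_q)}$, with $B+o(1)$ in place of $B$. Polynomials of degree at most $\lambda$ have seminorm zero, so (2.3) implies that its left side is unchanged when such polynomials are added to $f$ or $b$. If the claim failed, we could subtract the Taylor polynomials at $0$ from a violating sequence. The Arzelà–Ascoli theorem would then give a limit pair violating (2.3).

If $\eta\in\mathcal F^{(\lambda,\omega)}$, then $\eta(q\,\cdot)/\epsilon\in\mathcal F^{(\lambda,\omega_q)}$. So Theorem 3.3 applies with
$$h=q,\qquad\delta=\epsilon,\qquad K_n=q^{-d}K(\cdot/q),\qquad B_n=(B+o(1))\epsilon,$$
and with $\pi_n$ the dilation of $\pi$ by $q$. Here $K\ne0$ because $\int K=1$. Also $\rho\|K_n\|_2=\epsilon\|K\|_2$ and $\tau=O(\epsilon/p)$. We get $R(n,m,p)\le(V+\gamma+o(1))\epsilon$, and $\gamma$ is arbitrary. ■

We turn to the lower bound. At each point of a fine lattice we hide one category with profile $f$ among many with profile $b$. Nearby lattice points use different groups of categories, so that their profiles can overlap.

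**Lemma 3.5** Fix an integer $N\ge1$, a number $\gamma\in(0,1)$ and a point $x_0$. Let $a=a_n>0$ and $Q=[-Na/2,Na/2)^d$. Let $f=f_n$ and $b=b_n$ vanish outside $Q$. Suppose that, for large $n$:

i) every sum $\sum_{z\in Na\mathbb Z^d}u_z(\cdot-z)$ with $u_z\in\{f,b\}$ belongs to $\mathcal F^{(\lambda,\omega)}$;

ii) $\|f-b\|_2^2\le(1-\gamma)\rho^2$;

iii) $H:=\|f\|_\infty+\|b\|_\infty=o(p)$.

Then there is a prior on $\mathcal D(m,p)$ under which, uniformly over all rules and all $x\in\Omega$,
$$E\big(M(x)-\eta_{g_n(x)}(x)\big)\ge\max_zf(x-z)-\max_zb(x-z)-o(H). \tag{3.3}$$
Both maxima run over the $N^d$ points $z\in x_0+a\mathbb Z^d$ with $x-z\in Q$.

**Proof.** Split $x_0+a\mathbb Z^d$ into its $N^d$ cosets modulo $Na\mathbb Z^d$. Put $k=\lceil p^{-1+\gamma/4}\rceil$. To each coset $c$ assign $k$ categories $(c,1),\dots,(c,k)$. For the lattice points $z$, let $J_z$ be independent and uniform on $\{1,\dots,k\}$. Define
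$$\eta_{c,j}(x)=p-H+\sum_{z\in c}\big(I_{\{J_z=j\}}f(x-z)+I_{\{J_z\ne j\}}b(x-z)\big).$$
These functions belong to $\mathcal F^{(\lambda,\omega)}$ and take values in $[p-2H,p]$. Their sum $\Sigma$ does not depend on the $J_z$, and $\Sigma\le N^dkp\to0$.

Give each of the other $m'=m-N^dk$ categories the probability $(1-\Sigma)/m'$. By (1.2), for large $n$ we have $m'\ge N^dk$ and $1/m'\le p-2H$. These probabilities therefore belong to $\mathcal F^{(\lambda,\omega)}$ and take values in $[0,p-2H]$. We have obtained a prior on $\mathcal D(m,p)$.

We next show that no $J_z$ can be guessed. Fix $z$ and condition on all the other indices. Let $P_j$ be the law of one observation when $J_z=j$. Put $P_0=k^{-1}\sum_jP_j$ and $dP_j/dP_0=1+w_j$. Then
$$E_0w_j=0,\qquad |w_j|\le\frac H{p-2H}=o(1),\qquad E_0w_j^2\le\frac{\|f-b\|_2^2}{p-2H}.$$
The last bound holds because the squared differences between the conditional probabilities under $P_j$ and $P_0$ sum to $(1-1/k)(f-b)^2(x-z)$.

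Let $r=1+\gamma/4$ and $\Lambda_j=dP_j^n/dP_0^n$. Taylor's formula and ii) give
$$E_0\Lambda_j^r\le\Big(1+\frac{r(r-1)}2(1+o(1))E_0w_j^2\Big)^n\le\exp\big(r(r-1)(1-\gamma+o(1))\ell\big).$$
For any guess $\hat J$, Hölder's inequality yields
$$\begin{aligned}
\frac1k\sum_jP_j^n\{\hat J=j\}
&\le\Big(\frac1k\sum_jE_0\Lambda_j^r\Big)^{1/r}k^{-(r-1)/r}\\
&\le\exp\Big(\frac{r-1}r\Big(r(1-\gamma)-1+\frac\gamma4+o(1)\Big)\ell\Big).
\end{aligned}$$
This tends to zero, since $r(1-\gamma)\le1-3\gamma/4$.

Now fix $x$. Each coset $c$ has exactly one point $z$ with $x-z\in Q$. The probability that $g_n(x)=(c,J_z)$ for one of these $N^d$ points is $o(1)$. Outside this event,
$$\eta_{g_n(x)}(x)\le p-H+\max_zb(x-z).$$
On the event, this bound is exceeded by at most $2H$. Since $M(x)\ge p-H+\max_zf(x-z)$, we obtain (3.3). ■

The second maximum in (3.3) explains the constraint $b\le0$ in Definition 2.1. At the point $x$, a rule can select a category from the group of any nearby lattice point. It can therefore collect nearly the largest value of $b$.

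**Theorem 3.6** If (1.3) holds and $\epsilon=o(p)$, then $\liminf R(n,m,p)/\epsilon\ge V$.

**Proof.** Take $(f,b)$ from Lemma 2.1, with supports in $\mathbb B_{r_0}$ and with $[f],[b],\|f-b\|_2\le\kappa$ for some $\kappa\in(0,1)$. Choose $a_0>0$ so that $f>V-\gamma$ on $[-a_0/2,a_0/2]^d$. Choose $N$ with $Na_0>2r_0$ and
$$\kappa(Na_0-2r_0)^\beta\ge2\max_{|\alpha|=\lambda}\max(\|D^\alpha f\|_\infty,\|D^\alpha b\|_\infty).$$

Let $F=\sum_{z\in Na_0\mathbb Z^d}u_z(\cdot-z)$, where $u_z\in\{f,b\}$. Then $[F]\le\kappa$. Indeed, two points in the supports of different terms are at least $Na_0-2r_0$ apart, and for any other two points at most one term contributes. Since $f$ and $b$ are smooth, there is a $C$, independent of the choice of the $u_z$, with
$$|D^\alpha F(x)-D^\alpha F(y)|\le\min(Ct,\kappa t^\beta,C),\qquad t=|x-y|,\quad|\alpha|=\lambda.$$

For small $q$ the right side is at most $\omega_q(t)$ for all $t$. To see this, fix a small $t_0$ and a large $t_1$.

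- On $[t_0,t_1]$, we eventually have $\omega_q(t)\ge\kappa t^\beta$.
- For $t\ge t_1$, monotonicity gives $\omega_q(t)\ge\kappa t_1^\beta\ge C$.
- For $t\le t_0$, concavity gives $\omega_q(t)\ge\kappa t_0^{\beta-1}t$. This is at least $Ct$ if $\beta<1$, and equals $\kappa t$ if $\beta=1$.

Hence $\epsilon F(\cdot/q)\in\mathcal F^{(\lambda,\omega)}$.

Apply Lemma 3.5 to $f_n=\epsilon f(\cdot/q)$ and $b_n=\epsilon b(\cdot/q)$, with $a=a_0q$. We have $\|f_n-b_n\|_2\le\kappa\rho$ and $H=O(\epsilon)=o(p)$. For every $x$, the first maximum in (3.3) is at least $(V-\gamma)\epsilon$, and the second is at most $0$. Integrate over $\Omega$ and let $\gamma\downarrow0$. ■

Theorems 3.4 and 3.6 together give the main result.

**Theorem 3.7** Let $\lambda\ge0$, and assume (1.2), (1.3) and $\epsilon=o(p)$. Then
$$R(n,m,p)\sim Vq^\lambda\omega(q),\qquad\text{where }\ q^{2\lambda+d}\omega^2(q)=\frac{2p\log(1/p)}n.$$
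In particular, if $\omega(t)=t^\beta$, (1.2) holds and $np^{1+d/s}/\log(1/p)\to\infty$, then
$$R(n,m,p)\sim V\Big(\frac{2p\log(1/p)}n\Big)^{s/(2s+d)}.\qquad■$$

The same construction gives a lower bound at a single point.

**Theorem 3.8** Under the assumptions of Theorem 3.7, for every $x_0\in\Omega$,
$$\inf_{g_n}\sup_{\mathcal D(m,p)}E\big(M(x_0)-\eta_{g_n(x_0)}(x_0)\big)\ge\big(2^{d/(2s+d)}A-o(1)\big)\epsilon.$$

**Proof.** By (2.1), (2.2) and mollification, there is a smooth, compactly supported $\psi$ with $[\psi]<2$, $\|\psi\|_2<1$ and $\psi(0)>A_2-\gamma$. Put $f=\psi/2$ and $b=-\psi/2$. Take $N=1$ and $a_0$ large, and rescale as in the proof of Theorem 3.6. The hypotheses of Lemma 3.5 are verified in the same way. At $x=x_0$, the right side of (3.3) is $(\psi(0)-o(1))\epsilon$. ■

If $\lambda=0$ or $\lambda=d=1$, this constant is strictly larger than $V$. In these cases, no argument that bounds the integrand of (1.1) by its worst case at each point can give the exact constant, whichever rule is used.

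## 4 Classification with a general concave modulus

In this section $\lambda=0$, and we drop (1.3). The exact value can then be written directly in terms of $\omega$. For small $\rho$, define $\delta$ by
$$\int_{\mathbb R^d}\big(\delta-\omega(|x|)\big)_+^2\,dx=\rho^2.$$

**Theorem 4.1** Let $\lambda=0$, and let $\omega$ be any concave modulus of continuity as in Section 1. If (1.2) holds and $\delta=o(p)$, then $R(n,m,p)\sim\delta$.

**Proof.** Put $\phi=(\delta-\omega(|\cdot|))_+$, and define $h$ by $\omega(h)=\delta$. Then $h\to0$ and $\rho^2\le v_d\delta^2h^d$, so (3.1) holds. Let $K_n=\phi/\int\phi$, and let $\pi_n$ have density $K_n$. The terms containing $b$ in (3.2) cancel, and we may take
$$B_n=\int K_n(x)\,\omega(|x|)\,dx=\delta-\frac{\rho^2}{\int\phi}.$$
Also $\rho\|K_n\|_2=\rho^2/\int\phi$ and $\tau=\delta/p$. Theorem 3.3 gives $R(n,m,p)\le(1+o(1))\delta$.

For the lower bound, fix $\gamma\in(0,1/2)$. Define $h'$ and $c$ by $\omega(h')=(1-\gamma)\delta$ and $(1+c)^d=1+\gamma^3$. Put
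$$F(r)=\big((1-\gamma)\delta-\omega(r)\big)_+,\qquad f(x)=F\big((|x|-ch')_+\big),\qquad b=0.$$
The nonempty superlevel sets of $F(|\cdot|)$ at positive levels are balls of radius at most $h'$. Passing to $f$ increases each radius by $ch'$, and hence each volume by at most $\gamma^3v_dh'^d$. Moreover, $F(|\cdot|)\le(1-\gamma)\phi$, and $\phi\ge\gamma\delta$ on $\mathbb B_{h'}$. Therefore
$$\|f\|_2^2\le(1-\gamma)^2\rho^2+\gamma^3v_dh'^d\delta^2\le\big((1-\gamma)^2+\gamma\big)\rho^2\le(1-\gamma/2)\rho^2.$$

Take $a=ch'/\sqrt d$ and a fixed integer $N>2(1+c)\sqrt d/c$. By subadditivity of $\omega$, we have $f\in\mathcal F^{(0,\omega)}$. A sum of disjointly supported translates of $f$ equals their maximum, so it also lies in $\mathcal F^{(0,\omega)}$. Finally, $f=(1-\gamma)\delta$ on $[-a/2,a/2]^d$. Lemma 3.5 gives $R(n,m,p)\ge(1-\gamma-o(1))\delta$. ■

We end in the original setting of [1], where $m$ is fixed and the Bayes accuracy is unrestricted. Call $\omega$ *slowly varying* if $\omega(th)/\omega(h)\to1$ as $h\downarrow0$, for every $t>0$. An example is a modulus equal to $1/\log(1/h)$ near $0$.

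**Theorem 4.2** Let $\lambda=0$, let $\omega$ be slowly varying, and let $q_n^d\omega^2(q_n)=1/n$. For every fixed $m\ge2$,
$$R(n,m,1)\sim\Big(1-\frac1m\Big)\omega(q_n).$$

**Proof.** Fix $T>0$ and partition $\Omega$ into cubes of side $h\sim Tq_n$. On each cube $Q$, predict the most frequent label $\hat\imath$. A bar denotes the average over $Q$.

Partition $Q$ into sets $Q_i$ on which $i$ is a Bayes category, and put $a_i=|Q_i|/|Q|$. The average of $\eta_i$ over $Q_i$ exceeds $\bar\eta_i$ by at most $(1-a_i)\omega(\sqrt d\,h)$. Hence
$$\bar M-\max_i\bar\eta_i\le\bar M-\sum_ia_i\bar\eta_i\le\sum_ia_i(1-a_i)\,\omega(\sqrt d\,h)\le\Big(1-\frac1m\Big)\omega(\sqrt d\,h).$$
With $W=h^{-d}I_Q$ and $\xi_i$ as in Lemma 3.1,
$$\max_i\bar\eta_i-E\bar\eta_{\hat\imath}\le\Big(\sum_iE\xi_i^2\Big)^{1/2}\le(nh^d)^{-1/2}\sim T^{-d/2}\omega(q_n).$$
Since $\omega(\sqrt d\,h)\sim\omega(q_n)$, the upper bound follows on letting $T\to\infty$.

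For the lower bound, fix $\gamma\in(0,1/2)$. Use a grid of side $h\sim\gamma q_n$, with $1/h$ an integer, and let $\Gamma$ be the union of the faces of its cubes. Put
$$u(x)=\min\Big(1,\frac{\operatorname{dist}(x,\Gamma)}{\gamma h}\Big),\qquad w=\omega(\gamma h)\sim\omega(q_n).$$
Give the cubes independent uniform labels $J_Q$, and set
$$\eta_i(x)=\frac1m+w\,u(x)\Big(I_{\{J_Q=i\}}-\frac1m\Big),\qquad x\in Q.$$
For large $n$ these are conditional probabilities. The difference $|\eta_i(x)-\eta_i(y)|$ is at most $w|u(x)-u(y)|$ within one cube, and at most $w\max(u(x),u(y))$ across different cubes. Both bounds are at most
$$w\min\big(1,|x-y|/(\gamma h)\big)\le\omega(|x-y|).$$
Thus the distributions belong to $\mathcal D(m,1)$.

Changing one $J_Q$ changes the law of an observation by Kullback–Leibler divergence at most $C_mh^dw^2$. By Pinsker's inequality, it changes the law of the sample by at most $C_m\gamma^{d/2}$ in total variation. Consequently, for $x\in Q$,
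$$P\{g_n(x)=J_Q\}\le\frac1m+C_m\gamma^{d/2}.$$
The integrand of (1.1) is $w\,u(x)I_{\{g_n(x)\ne J_Q\}}$, and $\int_\Omega u\ge(1-2\gamma)^d$. For small $\gamma$ we conclude that
$$\liminf_{n\to\infty}\frac{R(n,m,1)}{\omega(q_n)}\ge(1-2\gamma)^d\Big(1-\frac1m-C_m\gamma^{d/2}\Big).$$
Letting $\gamma\downarrow0$ finishes the proof. ■
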